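\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\est}{\hat{\theta}}
\newcommand{\ini}{\hat{\theta}_{init}}
\newcommand{\ose}{\hat{\theta}_{ose}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{One-Step Estimation with Arbitrary Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassett and Deride proved that one scaled proximal gradient step from a $\sqrt n$-consistent point is asymptotically equivalent to the minimizer of a composite objective, provided the penalty is convex. We show that when the data carry nondegenerate noise and the step is not too long, the penalty may be any nonrandom function, and may change arbitrarily with $n$. For smooth models of fixed dimension with a $\sqrt n$-consistent minimizer, a start within $o_P(n^{-1/4})$ suffices, and a $\sqrt n$-consistent start gives an error of $O_P(1/n)$. In dimension $d$, at the usual estimation rate $\sqrt{d/n}$, the error is $O_P(d^2/n)$. A matching lower bound shows that equivalence for all penalties requires exactly $d^4=o(n)$. The results allow discrete data and cover best subset logistic regression with no condition on the signal strength. The proof replaces nonexpansiveness of the proximal operator by a resampling argument.
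\end{abstract}

\noindent\textbf{Key words.} Proximal Operator, One-Step Estimator, Nonconvex Penalty

\noindent\textbf{AMS subject classifications.} 62F12, 65K10, 90C26, 90C53

\section{Introduction.}\label{Intro}

Many estimators minimize the sum of a smooth loss and a penalty. One-step estimation replaces the loss by a single quadratic approximation, and asks whether anything of statistical importance is lost. For convex penalties, Bassett and Deride \cite{BD} showed that nothing is. Their argument does not reach subset selection, rank constraints or integer constraints. For such penalties the proximal operator is discontinuous, and an arbitrarily small error in the approximation can move its output a long way.

In this paper we show that sampling noise can do the work of convexity. A nonconvex objective may have two well separated points of nearly optimal value, but a random sample seldom produces such a tie, whatever the penalty. We quantify this and obtain an error bound for the one-step estimator which makes no regularity assumption on the penalty. The bound is the one familiar from the convex case, with $1/n$ added, multiplied by an effective dimension. Both changes are necessary.

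The remainder of Section~\ref{Intro} reviews earlier work. Section~\ref{Composite} contains the main theorem, its consequences in fixed dimension, and a stopping condition. Section~\ref{ProxDesc} treats scaled proximal descent. Section~\ref{Examples} gives a matching lower bound, counterexamples which explain our hypotheses, and an application to sparse logistic regression. The longer proofs are in the appendix.

\subsection{One-Step Estimation.}

We write $\|\cdot\|$ for the Euclidean and operator norms. An event holds \emph{with high probability} if its probability tends to one. Two estimators are \emph{asymptotically equivalent} if their difference is $o_P(n^{-1/2})$, and one is \emph{$\sqrt n$-consistent} for the other if their difference is $O_P(n^{-1/2})$.

Without a penalty, the equivalence of one Newton step and the M-estimator goes back to Le Cam; see \cite[\S5.7]{vdV}. For smooth losses it is also classical that the step squares the initial error, so that a start within $o_P(n^{-1/4})$ is enough \cite{Robinson}. The result we improve concerns the scaled proximal operator
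$$\prox_h^C(y)=\argmin_w\big\{h(w)+\tfrac12\|w-y\|_C^2\big\},\qquad \|v\|_C^2=v^\top Cv.$$

\begin{theorem}[{\cite[Theorem 2.1]{BD}}]\label{thm:BD}
Let the dimension be fixed, and let $\est$ minimize $g_n+h_n$, where $g_n$ is continuously differentiable and $h_n$ is proper and convex. Suppose that $C_n\succ0$, that $C_n\to^PH\succ0$, and that for every $M$
\begin{equation}\label{eq:BD}
\sup_{\sqrt n\|\theta-\est\|<M}\sqrt n\,\big\|\nabla g_n(\theta)-\nabla g_n(\est)-H(\theta-\est)\big\|\to^P0.
\end{equation}
If $\ini$ is $\sqrt n$-consistent for $\est$, then $\prox_{h_n}^{C_n}(\ini-C_n^{-1}\nabla g_n(\ini))$ is asymptotically equivalent to $\est$.
\end{theorem}

Bellec and Kuchibhotla \cite{BK} obtain rates in high dimension for a related quadratic approximation, centered at the true parameter. They too require a convex penalty. For folded concave penalties, the one-step methods of \cite{ZouLi,FXZ} linearize the penalty and aim at the oracle estimator, under conditions that keep the nonzero coefficients away from zero. Limit laws are known for nonconvex constraint sets that have an approximating cone \cite{Geyer} and for bridge penalties \cite{KF}. These rely on convergence of the rescaled penalty. We know of no earlier one-step theorem, with or without a rate, for unrestricted penalties.

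\subsection{Proximal Methods without Convexity.}

The proof of Theorem~\ref{thm:BD}, like the local analysis of proximal Newton methods \cite{LSS}, uses two facts: the proximal operator is Lipschitz, and $\est$ is a fixed point of the iteration. It is remarked in \cite{BD} that the first fact holds locally for prox-regular penalties, and Newton methods for that class have been analyzed under tilt stability \cite{KMP}. For a general penalty both facts fail. The discontinuities may even be spaced much more closely than $n^{-1/2}$, so that localization does not remove them.

The idea that randomness isolates a minimizer is not new. It underlies the isolation lemma \cite{MVV} and the uniqueness of the maximizer of a Gaussian process \cite[Lemma 2.6]{KP}. Closest to our use of it is the theorem of Caponnetto and Rakhlin \cite{CR}, that over a Donsker class the $o(n^{-1/2})$-minimizers of the empirical risk have vanishing diameter. They give a power rate under further assumptions, and \cite{KPR} gives nonasymptotic versions for least squares over convex classes. We need to separate points at distances below the statistical error. For this we iterate the replace-one-observation argument of learning theory \cite{BE,SSSS} and control the iterates with Hopf's maximal inequality.

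\section{The Composite Model.}\label{Composite}

Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, and let $\Theta\subseteq\R^d$ be any set. Consider
\begin{equation}\label{eq:model}
f_n=g_n+h_n,\qquad g_n(\theta)=\frac1n\sum_{i=1}^nm_\theta(X_i),
\end{equation}
where $m_\theta(x)$ is continuous in $\theta$ and each $m_\theta(X_i)$ is integrable. The penalty $h_n:\Theta\to\R\cup\{\infty\}$ is \emph{any nonrandom function that is not identically $\infty$}, and we set $h_n=\infty$ off $\Theta$. The dimension, the set $\Theta$, the criterion and the laws of the observations may all depend on $n$.

Let $\est$ be an estimator which, with high probability, minimizes $f_n$ over $\Theta$. Given an initial estimator $\ini$ at which $g_n$ is differentiable, and a symmetric random matrix $C_n$, put
$$q_n(\theta)=\nabla g_n(\ini)^\top(\theta-\ini)+\tfrac12(\theta-\ini)^\top C_n(\theta-\ini),\qquad R_n=g_n-q_n.$$
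We call $\ose$ a \emph{one-step estimator} if, with high probability, $\ose\in\Theta$ and
\begin{equation}\label{eq:ose}
(q_n+h_n)(\ose)\le(q_n+h_n)(\est).
\end{equation}
For $C_n\succ0$, every selection from $\prox_{h_n}^{C_n}(\ini-C_n^{-1}\nabla g_n(\ini))$ qualifies, since it minimizes $q_n+h_n$. We call this the \emph{full step}. A \emph{trust-region step}, which minimizes $q_n+h_n$ over a ball around $\ini$, also qualifies if the ball contains $\est$ with high probability. Inequality \eqref{eq:ose} can be rewritten as
\begin{equation}\label{eq:basic}
f_n(\ose)-f_n(\est)\le R_n(\ose)-R_n(\est).
\end{equation}

To describe the noise, let $\xi_i(\theta,\theta')$ be $m_\theta(X_i)-m_{\theta'}(X_i)$ minus its expectation. With suprema over distinct $\theta,\theta'\in\Theta$, define\footnote{These suprema, and the infima in the appendix, are measurable. Each expression is a continuous function of the parameters and of finitely many nonrandom functions of the parameters. The joint graph of those functions is separable, so a fixed countable set of parameters suffices.}
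$$\Gamma_n=\sup\frac{|\sum_i\xi_i(\theta,\theta')|}{n\|\theta-\theta'\|},\qquad K_n^2=\sup\frac{\sum_i\{\xi_i(\theta,\theta')^2+E\,\xi_i(\theta,\theta')^2\}}{n\|\theta-\theta'\|^2}.$$
Our standing assumptions are the following.
\begin{enumerate}[label=(A\arabic*)]
\item For a constant $\sigma>0$, $\frac1n\sum_iE|\xi_i(\theta,\theta')|\ge\sigma\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\item $K_n=O_P(1)$, and $E\,\Gamma_n\le\gamma_n$ for a positive sequence $\gamma_n\to0$.
\item $\|\est-\theta_0\|=O_P(r_n)$ for some $r_n>0$ and some nonrandom $\theta_0\in\Theta$, which may depend on $n$.
\end{enumerate}
Assumption (A1) says that there is noise in every direction. In regular models $\gamma_n$ and $r_n$ both have order $\sqrt{d/n}$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} with an arbitrary penalty, under \textup{(A1)--(A3)}. Let $\ose$ be a one-step estimator, and assume the following for nonrandom $0<\delta_n\le\tau_n$ and $\eta_n\ge0$.
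\begin{enumerate}[(i)]
\item $\|\ini-\est\|=O_P(\delta_n)$ and $\|\ose-\ini\|=O_P(\tau_n)$.
\item There is $0\le L_n=O_P(1)$ such that, with high probability, for all $\theta\in\Theta$,
$$R_n(\theta)-R_n(\est)\le L_n(\eta_nt+t^2)\|\theta-\est\|,\quad\text{where } t=\|\theta-\est\|+\|\ini-\est\|.$$
\item $n\gamma_n(r_n+\tau_n)(\eta_n+\tau_n)\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:rate}
\|\ose-\est\|=O_P\Big(nr_n\gamma_n\Big(\frac1n+\eta_n\delta_n+\delta_n^2\Big)\Big).
\end{equation}
In particular, suppose that $r_n,\gamma_n,\tau_n,\eta_n$ are $O(\sqrt{d/n})$. Then (iii) holds if $d^3=o(n)$, the error is then $O_P(d^2/n)$, and $\ose$ and $\est$ are asymptotically equivalent if $d^4=o(n)$.
\end{theorem}

The proof rests on a finite-sample lemma, proved in the appendix. It says that a point whose excess objective value is a small multiple of its distance from $\est$ must be close to $\est$.

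\begin{lemma}\label{lem:key}
Let $n\ge2$, and assume \textup{(A1)} and $E\,\Gamma_n\le\gamma$. Fix $\theta_0\in\Theta$, $r>0$, $K\ge\sigma$ and $\alpha\in(0,1)$. Suppose that with probability at least $1-\beta$, $\est$ minimizes $f_n$ over $\Theta$ and $\|\est-\theta_0\|\le r$. Then with probability at least
$$1-2\alpha-1200\,\beta K^2/\sigma^2-P(K_n>K),$$
the implication
$$f_n(\theta)-f_n(\est)\le\nu\|\theta-\est\|\quad\Longrightarrow\quad\|\theta-\est\|\le4\varepsilon(\nu)\,r,\qquad\varepsilon(\nu):=\frac{5000\,\gamma(\sigma+n\nu)}{\alpha\sigma^2},$$
holds simultaneously for all $\theta\in\Theta$ and all $\nu\ge0$ with $\varepsilon(\nu)\le\frac12$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first put the lemma in asymptotic form. Under (A1)--(A3), its failure probability can be made arbitrarily small for large $n$: choose $\alpha$ small and $K$ large, and then $r=Mr_n$ with $M$ large. Since the lemma is simultaneous in $\theta$ and $\nu$, both may be random. Hence, for any estimator $\tilde\theta$ and random $\nu_n\ge0$ with $n\gamma_n\nu_n=o_P(1)$,
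\begin{equation}\label{eq:asym}
\begin{gathered}
f_n(\tilde\theta)-f_n(\est)\le\nu_n\|\tilde\theta-\est\|\ \text{ with high probability}\\
\Longrightarrow\quad\|\tilde\theta-\est\|=O_P(1)\,r_n\gamma_n(1+n\nu_n).
\end{gathered}
\end{equation}

Write $\Delta=\|\ose-\est\|$, $\Delta_0=\|\ini-\est\|$ and $t=\Delta+\Delta_0$. By (i), $t=O_P(\tau_n)$. By \eqref{eq:basic} and (ii), the premise of \eqref{eq:asym} holds for $\tilde\theta=\ose$ and $\nu_n=L_n(\eta_nt+t^2)$. Moreover $n\gamma_n\nu_n=O_P(n\gamma_n\tau_n(\eta_n+\tau_n))=o_P(1)$ by (iii). Using $t^2\le2\Delta_0^2+2\Delta^2$, we obtain
$$\Delta\le O_P(1)\,r_n\gamma_n\big(1+n\eta_n\Delta_0+n\Delta_0^2\big)+O_P(1)\,nr_n\gamma_n(\eta_n+\Delta)\,\Delta.$$
Because $\Delta=O_P(\tau_n)$, assumption (iii) makes the last term $o_P(1)\Delta$. Moving it to the left side gives \eqref{eq:rate}. The final assertions follow by substitution.
\end{proof}

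Some comments on the hypotheses are in order. Assumption (ii) is Taylor's theorem, with $\eta_n$ the error of $C_n$ as an approximation to the Hessian. Nothing is assumed to be positive definite, and $\est$ need not be unique or have a limit law. The initial estimator may depend on the sample in any way.

For a convex penalty and well conditioned $C_n$, the usual error bound is $\eta_n\delta_n+\delta_n^2$. Thus an arbitrary penalty costs the term $1/n$ and the factor $nr_n\gamma_n$, which acts as an effective dimension. Proposition~\ref{prop:lower} shows that both are real.

Unlike Theorem~\ref{thm:BD}, our theorem asks for noise, a nonrandom penalty, concentration of $\est$, and a bound on the step length. Section~\ref{Examples} shows that none of the four can be dropped once convexity is gone. The step length is observable, and a trust region enforces the bound.

We next specialize to i.i.d.\ observations in fixed dimension. Penalized maximum likelihood is the case $m_\theta=-\log p_\theta$, and the model may be misspecified.

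\begin{proposition}\label{prop:iid}
Let the $X_i$ be i.i.d., and let their law, $d$, $m$ and $\theta_0$ be fixed. Suppose that near $\theta_0$ the map $\theta\mapsto m_\theta(x)$ is three times continuously differentiable, with first and second derivatives dominated by a square integrable function and third derivatives by an integrable one. Suppose that $\Var(\nabla m_{\theta_0}(X_1))$ is nonsingular. Let the penalties $h_n$ be arbitrary, and let
$$\|\ini-\est\|=O_P(\delta_n),\qquad\|C_n-\nabla^2g_n(\ini)\|=O_P(\delta_n).$$
\begin{enumerate}[(a)]
\item Suppose $\est$ is $\sqrt n$-consistent for $\theta_0$ and $\delta_n=o(n^{-1/4})$. A one-step estimator is asymptotically equivalent to $\est$ if and only if $\|\ose-\ini\|=o_P(n^{-1/4})$, and in that case
$$\|\ose-\est\|=O_P(n^{-1}+\delta_n^2).$$
\item Suppose only that $\est\to^P\theta_0$, at any rate, and let $\delta_n=n^{-1/2}$. A one-step estimator is asymptotically equivalent to $\est$ if and only if $\|\ose-\ini\|=O_P(n^{-1/2})$.
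\end{enumerate}
\end{proposition}

\begin{proof}
Necessity follows from the triangle inequality. For sufficiency, all three estimators converge in probability to $\theta_0$, so we may replace $\Theta$ by the closed ball around $\theta_0$ of a small fixed radius $\varrho$. Let the square integrable function $F$ dominate $\|\nabla m_\theta\|$ and $\|\nabla^2m_\theta\|$ near $\theta_0$.

For $v=\theta-\theta'$ we have $|m_\theta-m_{\theta'}-v^\top\nabla m_{\theta_0}|\le\varrho F\|v\|$. Hence
$$E|\xi_1(\theta,\theta')|\ge E\big|v^\top(\nabla m_{\theta_0}-E\nabla m_{\theta_0})\big|-2\varrho\|v\|\,EF.$$
The first term on the right is a norm in $v$, so (A1) holds for small $\varrho$. The bound $|\xi_i|\le(F(X_i)+EF)\|v\|$ gives $K_n=O_P(1)$. Next, $\Gamma_n\le\sup_\Theta\|\nabla g_n-E\nabla g_n\|$. Each coordinate of $\nabla m_\theta$ is Lipschitz in $\theta$ with square integrable constant and envelope, so this supremum has expectation $O(n^{-1/2})$ by \cite[Example 19.7 and Corollary 19.35]{vdV}. Thus (A2) holds with $\gamma_n=O(n^{-1/2})$.

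Taylor's theorem gives, uniformly in $z\in\Theta$,
$$\|\nabla R_n(z)\|\le O_P(\delta_n)\|z-\ini\|+O_P(1)\|z-\ini\|^2.$$
Integrating from $\est$ to $\theta$ yields (ii) with $\eta_n=\delta_n$.

Recall that a sequence which is $o_P(a_n)$ is $O_P(a_n')$ for some $a_n'=o(a_n)$. In case (a) we may therefore take $r_n=n^{-1/2}$ and $\delta_n\le\tau_n=o(n^{-1/4})$. The quantity in (iii) is $O(\tau_n+\sqrt n\,\tau_n^2)=o(1)$, and \eqref{eq:rate} is the stated bound. In case (b) take $r_n\to0$ and $\tau_n=n^{-1/2}$. The quantity in (iii) is $O(r_n+n^{-1/2})$, and \eqref{eq:rate} is $O_P(r_n/\sqrt n)$.
\end{proof}

For example, if $\est$ and $\ini$ are $\sqrt n$-consistent, a proximal Newton step with trust radius $n^{-1/3}$ lands within $O_P(1/n)$ of $\est$ for every sequence of penalties.

Most penalties in use need no trust region. In case (a), suppose that $E\nabla m_{\theta_0}=0$, $E\nabla^2m_{\theta_0}\succ0$, $h_n(\theta_0)<\infty$, and
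\begin{equation}\label{eq:calm}
h_n(\theta)\ge h_n(\theta_0)-a_n\|\theta-\theta_0\|\ \text{ for all }\theta,\qquad a_n=o(n^{-1/4}).
\end{equation}
Comparing the values of $q_n+h_n$ at the full step and at $\theta_0$ gives
$$\tfrac12\lambda_{min}(C_n)\|\ose-\theta_0\|\le\|\nabla q_n(\theta_0)\|+a_n=o_P(n^{-1/4}),$$
so the full step meets the condition in (a). Condition \eqref{eq:calm} holds for the indicator of any set containing $\theta_0$. It also holds for the $\ell_0$, rank, bridge, SCAD and MCP penalties with tuning parameter $o(n^{-1/4})$.

If no rate is wanted, independence and higher derivatives are unnecessary. The next result works with the abstract random functions of Theorem~\ref{thm:BD}, and so covers dependent data. It is proved in the appendix, using the almost everywhere differentiability of concave functions in a quantitative form.

\begin{proposition}\label{prop:dep}
Let $d$ and $\theta_0$ be fixed. Let $g_n$ be any random functions that are continuously differentiable on a fixed neighborhood of $\theta_0$ and satisfy \eqref{eq:BD} for a symmetric matrix $H$, and let $C_n\to^PH$. Suppose that $\est$ and $\ini$ are $\sqrt n$-consistent for $\theta_0$. Suppose also that, for some nonrandom $b_n$, $\sqrt n(\nabla g_n(\theta_0)-b_n)$ converges in law to a vector with a Lebesgue density. Then, for arbitrary nonrandom penalties, a one-step estimator is asymptotically equivalent to $\est$ if and only if $\|\ose-\ini\|=O_P(n^{-1/2})$.
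\end{proposition}

\subsection{Stopping Condition.}

A nonconvex proximal step can be expensive. It is often computed by a method, such as branch and bound, that certifies a gap in objective value. The following result says at what gap one may stop.

\begin{proposition}\label{prop:stop}
In Theorem~\ref{thm:main}, suppose that \eqref{eq:ose} holds only up to a nonrandom additive error $\epsilon_n>0$ with $n\gamma_n\epsilon_n=o(r_n)$. Then \eqref{eq:rate} holds with $(nr_n\gamma_n\epsilon_n)^{1/2}$ added to the rate.
\end{proposition}

\begin{proof}
Put $w_n=(nr_n\gamma_n\epsilon_n)^{1/2}$. Let $\tilde\theta=\ose$ if $\|\ose-\est\|>w_n$, and $\tilde\theta=\est$ otherwise. The premise of \eqref{eq:asym} then holds with $\nu_n+\epsilon_n/w_n$ in place of the $\nu_n$ from the proof of Theorem~\ref{thm:main}. We have $n\gamma_n\epsilon_n/w_n=(n\gamma_n\epsilon_n/r_n)^{1/2}\to0$ and $nr_n\gamma_n\epsilon_n/w_n=w_n$. The inequality for $\Delta$ in that proof therefore holds with $O_P(w_n)$ added, and we conclude as before.
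\end{proof}

When $r_n$ and $\gamma_n$ have order $\sqrt{d/n}$, a gap of $o(1/(nd))$ thus preserves asymptotic equivalence.

\section{Proximal Descent.}\label{ProxDesc}

Theorem 3.1 of \cite{BD} concerns a proximal step on the whole objective. It assumes that near $\est$ the function $f_n$ is strongly convex and its proximal operator is Lipschitz. Under (A1)--(A3) neither is needed, and the loss need not be differentiable.

\begin{theorem}\label{thm:proxdesc}
Consider the model \eqref{eq:model} under \textup{(A1)--(A3)}, with $r_n$ and $\gamma_n$ both $O(n^{-1/2})$. Let $C_n\succ0$ and $\ose\in\prox_{f_n}^{C_n}(\ini)$, the minimum being taken over $\Theta$. If
$$\nu_n:=\lambda_{max}(C_n)\|\ini-\est\|=o_P(n^{-1/2}),$$
then $\|\ose-\est\|=O_P(1)(n^{-1}+\nu_n)$, so the two estimators are asymptotically equivalent.
\end{theorem}

\begin{proof}
The definition of $\ose$ and the convexity of $\|\cdot\|_{C_n}^2$ give
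\begin{align*}
f_n(\ose)-f_n(\est)&\le\tfrac12\|\est-\ini\|_{C_n}^2-\tfrac12\|\ose-\ini\|_{C_n}^2\\
&\le(\est-\ini)^\top C_n(\est-\ose)\le\nu_n\|\ose-\est\|.
\end{align*}
Since $n\gamma_n\nu_n=o_P(1)$, the claim follows from \eqref{eq:asym}.
\end{proof}

\section{Examples \& Counterexamples.}\label{Examples}

\subsection{The Rate Cannot Be Improved.}\label{sec:lower}

Let the $X_i$ be independent and uniform on $\{-1,1\}^d$, with sample mean $\bar X$ and $d\le n$. Take
\begin{equation}\label{eq:toy}
\Theta=[-1,1]^d,\qquad m_\theta(x)=\sum_{l=1}^d\Big(\theta_l^2+\frac{\theta_l^3}6\Big)-x^\top\theta,\qquad C_n=\nabla^2g_n(\ini).
\end{equation}
Khintchine's inequality gives (A1) with $\sigma=2^{-1/2}$. We have $\Gamma_n=\|\bar X\|$, so we may take $\gamma_n=\sqrt{d/n}$. Also $K_n^2=1+\|\frac1n\sum_iX_iX_i^\top\|=O_P(1)$ by \cite[Theorem 4.6.1]{Vershynin}. Up to a constant, $R_n(\theta)=\frac16\sum_l(\theta_l-\hat\theta_{init,l})^3$, so assumption (ii) holds with $\eta_n=0$. The rate in \eqref{eq:rate} is therefore $r_n\sqrt{d/n}\,(1+n\delta_n^2)$.

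\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge4$ be even, $r\in(0,\frac14]$ and $\delta\in(0,1]$, and put
$$t_*=\min\big\{r\sqrt{d/n}\,(1+n\delta^2),\ r/\sqrt d\big\}.$$
In the model \eqref{eq:toy} there are a nonrandom lower semicontinuous penalty and an estimator $\ini\in\Theta$ such that $\est$ is unique, $E\|\est\|^2\le8r^2$, $\|\ini-\est\|\le\delta$, and
$$P\big(\|\ose-\est\|\ge2t_*\big)\ge c$$
for every full step and every trust-region step of radius at least $\delta+4t_*$.
\end{proposition}

\begin{proof}
Set
$$N=\big\lfloor\min\{d(1+n\delta^2),\sqrt n\}\big\rfloor,\qquad\mu=\frac{\sqrt{d/n}}r,\qquad t=\frac{4N}{n\mu},\qquad\kappa=\min\Big\{\frac{\delta^2}4,\frac1n\Big\}.$$
Then $2t_*\le t\le4t_*$. Let
$$h_n(\theta)=\sum_l\Big\{\Big(\frac\mu2-1\Big)\theta_l^2-\frac{\theta_l^3}6+\kappa\theta_l\Big\}\quad\text{on }t\Z^d\cap\Theta,$$
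and $h_n=\infty$ elsewhere. On this grid $f_n(\theta)=\sum_l\{\mu\theta_l^2/2-(\bar X_l-\kappa)\theta_l\}$, so $\est_l$ is the point of $t\Z\cap[-1,1]$ nearest to $(\bar X_l-\kappa)/\mu$. A tie would require $\bar X_l-\kappa$ to equal some $b_k:=\mu(k+\frac12)t=2(2k+1)N/n$. This is impossible, because $\bar X_l$ and $b_k$ lie in $\frac2n\Z$ and $\kappa$ does not. Since $0$ is a grid point, $|\est_l|\le2|\bar X_l-\kappa|/\mu$, which gives $E\|\est\|^2\le8r^2$.

Let $a=\min\{\delta^2/4,\,2N/n\}$. Call coordinate $l$ \emph{critical} if $\bar X_l\in(b_k-a,b_k]$ for some integer $k\ge0$ with $b_k\le2/\sqrt n$. There are at least $\sqrt n/(3N)$ such intervals. They are disjoint subsets of $[0,2/\sqrt n]$, and the number of points of $\frac2n\Z$ in each is
$$\lceil na/2\rceil\ge\min\{(1+n\delta^2)/9,\,N\}\ge N/(9d).$$
By Stirling's formula, $\bar X_l$ takes each of these values with probability at least $c_1/\sqrt n$, for an absolute constant $c_1>0$. Each coordinate is thus critical with probability at least $c_1/(27d)$. By independence, some coordinate is critical with probability at least $c=1-\exp(-c_1/27)$.

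If no coordinate is critical, put $\ini=\est$. Otherwise let $l$ be the first critical one, with index $k$. Then $b_{k-1}<\bar X_l-\kappa<b_k$ and $(k+1)t\le2b_k/\mu\le4r/\sqrt d\le1$. Hence $\est_l=kt$, and $\theta'=\est+te_l$ is a grid point, where $e_l$ is the $l$th basis vector. Put $\ini=\est-\delta e_l$. We find
$$f_n(\theta')-f_n(\est)=t(b_k-\bar X_l+\kappa)<\frac{t\delta^2}2<\frac{(\delta+t)^3-\delta^3}6=R_n(\theta')-R_n(\est).$$
So $q_n+h_n$ is smaller at $\theta'$ than at $\est$, and $\theta'$ is within $\delta+t$ of $\ini$. Therefore $\ose$ is a grid point other than $\est$, and $\|\ose-\est\|\ge t$.
\end{proof}

The lower bound matches \eqref{eq:rate} whenever $d(1+n\delta^2)\le\sqrt n$. We record four consequences.
\begin{enumerate}[1.]
\item Take $r=\delta=\sqrt{d/n}\le\frac14$ and trust radius $5\delta$. Then $t_*\ge\min\{d^2/n,n^{-1/2}\}$. Together with Theorem~\ref{thm:main}, this shows that at these rates \emph{equivalence holds for all penalties and all starting points if and only if $d^4=o(n)$}. For a convex penalty in the same model and $\ini\in\Theta$, we have $C_n\succeq I$, and monotonicity of the subdifferential gives $\|\ose-\est\|\le\|\nabla R_n(\est)\|\le\delta^2/2$ for the full step. There $d^2=o(n)$ is enough.
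\item The lower bound does not vanish as $\delta\downarrow0$. No accuracy of the starting point removes the term $1/n$ from \eqref{eq:rate}.
\item Take $d=1$, $r=n^{-1/2}$ and $\delta=n^{-1/4}$. Then $t_*=n^{-1/2}$, so Proposition~\ref{prop:iid}(a) does not extend to starts that are only within $O_P(n^{-1/4})$.
\item Take $d=1$, $r=\frac14$ and $\delta=n^{-1/2}$. Then $t_*$ has order $n^{-1/2}$, so consistency cannot be dropped from Proposition~\ref{prop:iid}(b).
\end{enumerate}

\subsection{Prox-Regularity Is Not Enough.}

We next show that the step length must be controlled. In \eqref{eq:toy} take $d=1$ and $\ini=0$. For $a\in(0,1]$, let $h_n(0)=0$, $h_n(a)=-a^2-a^3/12$, and $h_n=\infty$ elsewhere. Then
$$f_n(a)-f_n(0)=\frac{a^3}{12}-a\bar X,\qquad(q_n+h_n)(a)-(q_n+h_n)(0)=-\frac{a^3}{12}-a\bar X.$$
If $n^{1/4}a\to\infty$, then with high probability $\est=\ini=0$, while the full step goes to $a$. Hence no trust radius of larger order than $n^{-1/4}$ works for all penalties.

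For $a=1$ the penalty is fixed, lower semicontinuous and prox-regular, and the other hypotheses of Theorem~\ref{thm:BD} hold with $H=2$. The extension to prox-regular penalties suggested in \cite{BD} therefore needs the approximate fixed-point condition of \cite[Corollary 2.2]{BD} as a separate hypothesis.

Noise is also needed. Let $g_n(\theta)=\theta^2/2$, and let $h_n$ be the indicator of $\{-n^{-1/2},\,n^{-1/2}(1+1/n)\}$. Take $\ini=n^{-1/2}$ and $C_n=1+n^{-1/2}$. For $n\ge2$, $\est$ is the negative point and $\ose$ is the positive one, so equivalence fails. Subtracting $\bar X\theta$ from $g_n$ and adding it to $h_n$ restores (A1) and changes neither estimator. Thus the penalty cannot depend on the sample in an unrestricted way.

\subsection{Sparse Logistic Regression.}

In our last example every hypothesis of Theorem~\ref{thm:main} is verified from the model, and $d$ may far exceed $n$. Let $\psi(u)=\log(1+e^u)$, and let $(x_i,y_i)\in\R^d\times\{0,1\}$ be i.i.d.\ with $P(y=1\mid x)=\psi'(x^\top\theta^*)$. Fix a constant $B$. Assume that $Exx^\top=I$ and that $E\exp((v^\top x)^2/B^2)\le2$ for all unit vectors $v$. For $1\le s\le d$, put
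$$m_\theta(x,y)=\psi(x^\top\theta)-yx^\top\theta,\qquad\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le B\},$$
and let $D=s\log(ed/s)$ and $r_n=\sqrt{D/n}$.

\begin{proposition}\label{prop:logit}
Suppose that $\theta^*\in\Theta$ and $D^3=o(n)$. Let $h_n$ be nonrandom, lower semicontinuous and finite at $\theta^*$, with
\begin{equation}\label{eq:pen}
h_n(\theta)\ge h_n(\theta^*)-B\big(r_n\|\theta-\theta^*\|+r_n^2\big)\quad\text{for all }\theta\in\Theta.
\end{equation}
Let $\ini\in\Theta$ satisfy $\|\ini-\theta^*\|=O_P(r_n)$, let $C_n=\nabla^2g_n(\ini)$, and let $\ose$ minimize $q_n+h_n$ over $\Theta$. Then $\|\ose-\est\|=O_P(D^2/n)$. In particular, $\ose$ and $\est$ are asymptotically equivalent if $s\log(ed/s)=o(n^{1/4})$.
\end{proposition}

The proof is in the appendix. When $h_n=0$ on $\Theta$, $\est$ is the best subset estimator and $\ose$ solves one weighted least squares subset problem. That shortcut has long been used in practice \cite{HJL}. Proposition~\ref{prop:logit} justifies it with no lower bound on the nonzero coefficients, and even when $s$ exceeds the true sparsity, so that some variables are selected by noise alone. The remaining problem is still combinatorial, and we make no claim about the cost of solving it. We also do not claim that the exponent $1/4$ is optimal for this particular penalty.

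\appendix
\section{Proofs}

We use two classical inequalities. The first is Hopf's maximal ergodic inequality \cite[Chapter 1]{Krengel}. If $Q$ is a Markov kernel with invariant probability measure $\pi$, and $F\ge0$ is integrable, then for every $c>0$
\begin{equation}\label{eq:hopf}
\pi\Big\{\sup_{j\ge1}\frac1j\sum_{l=0}^{j-1}Q^lF>c\Big\}\le\frac1c\int F\,d\pi.
\end{equation}
The second is Khintchine's inequality $E|\sum_i\pm a_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent fair signs \cite{Szarek}. Let $\zeta_i$ be at most $j$ independent centered variables, let $\zeta_i'$ be independent copies, and let $c\in\R$. Symmetrization, Khintchine's inequality, and then the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:khin}
E\Big|c+\sum_i\zeta_i\Big|\ge\frac12E\Big|\sum_i(\zeta_i-\zeta_i')\Big|\ge\frac1{\sqrt8}E\Big(\sum_i(\zeta_i-\zeta_i')^2\Big)^{1/2}\ge\frac1{\sqrt{8j}}\sum_iE|\zeta_i|.
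\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The plan is to redraw about $j$ observations. If $\est$ had a nearly optimal rival at distance $\Delta$, the freedom to switch to it would lower the optimal value of $nf_n$ by about $\sqrt j\,\Delta$ on average. Stationarity allows an average decrease of only about $jr\gamma$.

\emph{Step 1: the resampling chain.} We may assume $\beta<1$. For a sample $x=(x_1,\dots,x_n)$, write $\xi_i(\theta,\theta';x_i)$ and $\Gamma(x)$ for the values of $\xi_i(\theta,\theta')$ and $\Gamma_n$. Let $W(\theta;x)$ be the value of $n(f_n(\theta)-g_n(\theta_0))$. Then
$$W(\theta;x)=w(\theta)+\sum_i\xi_i(\theta,\theta_0;x_i)$$
with $w$ nonrandom. Put $T=\{\theta\in\Theta:h_n(\theta)<\infty,\ \|\theta-\theta_0\|\le r\}$ and
$$V(x)=\inf_{\theta\in T}W(\theta;x),\qquad\mathcal B=\Big\{x:\inf_{\theta\in\Theta}W(\theta;x)<V(x)\Big\}.$$
The set $\mathcal B$ has probability at most $\beta$. On $T$ we have $|W-w|\le nr\Gamma$, and $V$ is finite with positive probability. Hence $\inf_Tw$ is finite and $V$ is integrable.

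Let $Q$ be the Markov kernel that chooses an index $i$ uniformly and redraws the $i$th coordinate from the law of $X_i$. The law of the sample is invariant under $Q$. Let $S_j$ be the state after $j$ steps from $x$, and let $J$ be the set of indices chosen in these steps. Given $J$, the coordinates of $S_j$ in $J$ are independent fresh draws, and the others agree with $x$. For $1\le j\le n$,
$$\frac j{2n}\le p_j:=P(i\in J)=1-(1-1/n)^j\le\frac jn.$$
Write $E_x$ for expectation over this chain. For $\theta\in T$,
\begin{equation}\label{eq:drift}
E_xW(\theta;S_j)=W(\theta;x)-p_j\sum_i\xi_i(\theta,\theta_0;x_i)\le W(\theta;x)+jr\Gamma(x).
\end{equation}

\emph{Step 2: the good event.} Let $A=V-QV$. Taking $j=1$ and the infimum over $T$ in \eqref{eq:drift} shows that $A\ge-r\Gamma$. Invariance gives $EA=0$, so $EA_+=EA_-\le r\gamma$. Also $V-Q^jV=\sum_{l<j}Q^lA\le\sum_{l<j}Q^lA_+$ almost surely.

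Let $b=\sigma^2/(1152K^2)$. Apply \eqref{eq:hopf} to $A_+$ and to $1_{\mathcal B}$, and Markov's inequality to $\Gamma_n$. Outside an event of probability at most $2\alpha+\beta/b+\beta+P(K_n>K)$, the estimator $\est$ lies in $T$ and minimizes $f_n$, we have $K_n\le K$, and the sample $x$ satisfies
\begin{equation}\label{eq:good}
\Gamma(x)\le\frac\gamma\alpha,\qquad V(x)-Q^jV(x)\le\frac{jr\gamma}\alpha,\qquad\sum_{l<j}Q^l1_{\mathcal B}(x)\le jb\qquad(j\ge1).
\end{equation}
Since $\beta/b+\beta\le1200\,\beta K^2/\sigma^2$, this event has the required probability. From now on we fix such an $x$ and $\est$.

\emph{Step 3: an upper bound on the gain from switching.} Fix $\theta\ne\est$ in $\Theta$ with $h_n(\theta)<\infty$, since otherwise there is nothing to prove. Put $\Delta=\|\theta-\est\|$ and $G=n(f_n(\theta)-f_n(\est))\ge0$. Let $k$ be an integer with $1\le k\le n/2$. By the last inequality in \eqref{eq:good}, there is $j$ with $k\le j<2k$ and $Q^j1_{\mathcal B}(x)\le2b$. For this $j$ define
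$$Y=W(\est;S_j)-W(\theta;S_j).$$
We always have $V(S_j)\le W(\est;S_j)$, because $\est\in T$. When $S_j\notin\mathcal B$ we also have $V(S_j)\le W(\theta;S_j)$. Thus
$$V(S_j)\le W(\est;S_j)-Y_+1\{S_j\notin\mathcal B\}.$$
Take expectations and use \eqref{eq:drift}, \eqref{eq:good} and $W(\est;x)=V(x)$ to get
\begin{equation}\label{eq:upper}
E_x\big[Y_+1\{S_j\notin\mathcal B\}\big]\le2jr\gamma/\alpha.
\end{equation}

\emph{Step 4: a lower bound on the same quantity.} Let $a_i=\xi_i(\est,\theta;x_i)$, and let $\zeta_i$ be the same function evaluated at a fresh draw of $X_i$. The points $\est$ and $\theta$ are fixed, so $\zeta_i$ is centered. We can write
$$Y=-G+\sum_{i\in J}(\zeta_i-a_i),\qquad E_xY=-G-p_j\sum_ia_i\ge-G-j\Delta\gamma/\alpha,$$
with the $\zeta_i$ independent of each other and of $J$. Let $U=Y-E_xY$. Applying \eqref{eq:khin} conditionally on $J$, and then (A1), gives
$$E_xU_+=\frac12E_x|U|\ge\frac{p_j}{2\sqrt{8j}}\sum_iE_x|\zeta_i|\ge\frac{\sqrt j\,\sigma\Delta}{12}.$$
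To bound the variance, let $p_j'=P(1\in J,\,2\in J)$. Then $p_j'-p_j^2=(1-2/n)^j-(1-1/n)^{2j}\le0$, so
$$E_xU^2=p_j\sum_iE_x\zeta_i^2+(p_j-p_j')\sum_ia_i^2+(p_j'-p_j^2)\Big(\sum_ia_i\Big)^2\le jK^2\Delta^2.$$
By the Cauchy--Schwarz inequality, $E_x[U_+1\{S_j\in\mathcal B\}]\le\sqrt j\,K\Delta\sqrt{2b}=\sqrt j\,\sigma\Delta/24$. Since $Y_+\ge U_+-G-j\Delta\gamma/\alpha$, we obtain
$$E_x\big[Y_+1\{S_j\notin\mathcal B\}\big]\ge\frac{\sqrt j\,\sigma\Delta}{24}-G-\frac{j\Delta\gamma}\alpha.$$
Combining this with \eqref{eq:upper} and $k\le j<2k$ yields
\begin{equation}\label{eq:growth}
\frac{\sqrt k\,\sigma\Delta}{24}\le G+\frac{2k\gamma}\alpha(\Delta+2r)\qquad\text{for all integers }1\le k\le n/2.
\end{equation}

\emph{Step 5: the choice of $k$.} Suppose that $G\le n\nu\Delta$ and $\varepsilon=\varepsilon(\nu)\le\frac12$. Let $u=1+48n\nu/\sigma$ and $k=\lfloor u^2\rfloor$. Then $k\ge1$, $u-1\le\sqrt k\le u$, and $96u\gamma/(\alpha\sigma)\le\varepsilon$. Applying \eqref{eq:khin} to $\sum_i\xi_i$ at any fixed pair of distinct parameters shows that $\gamma\ge\sigma/\sqrt{8n}$. Hence $u\le\sqrt{8n}/192$, so $k\le n/2$ and \eqref{eq:growth} applies. Since $G\le(u-1)\sigma\Delta/48\le\sqrt k\,\sigma\Delta/48$, it gives
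$$\Delta\le\frac{96\sqrt k\,\gamma}{\alpha\sigma}(\Delta+2r)\le\varepsilon(\Delta+2r).$$
As $\varepsilon\le\frac12$, we conclude that $\Delta\le4\varepsilon r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Necessity follows from the triangle inequality. For sufficiency, note that $\hat u=\sqrt n(\est-\theta_0)$ and $\tilde u=\sqrt n(\ose-\theta_0)$ are $O_P(1)$. Let $Z_n=\sqrt n(\nabla g_n(\theta_0)-b_n)$, and let $Z$ be its limit in law, with density $p$.

By \eqref{eq:BD} and $C_n\to^PH$, both $\sqrt n(\nabla g_n-b_n)$ and $\sqrt n(\nabla q_n-b_n)$ equal $Z_n+Hu+o_P(1)$ at the point $\theta_0+u/\sqrt n$, uniformly for bounded $u$. Define the nonrandom function
$$F_n(u)=nh_n(\theta_0+u/\sqrt n)+\sqrt n\,b_n^\top u+\tfrac12u^\top Hu.$$
Let $\mathcal E_n$ be the event that $\est$ is a minimizer, \eqref{eq:ose} holds, and $\|\hat u\|,\|\tilde u\|\le M$. Its probability is as close to one as we wish for large $M$ and $n$. Integrating the gradient expansions shows that on $\mathcal E_n$ both $\hat u$ and $\tilde u$ minimize $F_n(u)+Z_n^\top u$ over $\|u\|\le M$, up to an error $\rho_n=o_P(1)$.

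Let $\phi_n(z)=\inf_{\|u\|\le M}\{F_n(u)+z^\top u\}$. This function is finite at $Z_n$ on $\mathcal E_n$, so it is finite everywhere, concave and $M$-Lipschitz. On $\mathcal E_n$, for $u\in\{\hat u,\tilde u\}$ and every $y$,
$$\phi_n(Z_n+y)\le\phi_n(Z_n)+y^\top u+\rho_n.$$
Fix a coordinate $l$ and $a>0$. Use $y=ae_l$ for one of the two points and $y=-ae_l$ for the other, and add. Doing so in both orders gives, on $\mathcal E_n$,
$$|\hat u_l-\tilde u_l|\le\frac{2\rho_n}a+\chi_n(Z_n),\qquad\chi_n(z)=\frac{2\phi_n(z)-\phi_n(z+ae_l)-\phi_n(z-ae_l)}a.$$
The nonrandom function $\chi_n$ takes values in $[0,2M]$ and is $4M/a$-Lipschitz. Weak convergence is uniform over such functions, so $E\chi_n(Z_n)-E\chi_n(Z)\to0$.

On a line parallel to $e_l$, the measure $-\phi_n''$ has mass at most $2M$, and $\chi_n$ is its convolution with $(1-|\cdot|/a)_+$. The integral of $\chi_n$ along the line is therefore at most $2Ma$. Hence, for every $N$,
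$$E\chi_n(Z)\le2M\,P\big(\|Z\|_\infty>N\text{ or }p(Z)>N\big)+2MaN(2N)^{d-1}.$$
The right side does not depend on $n$, and is small if we take $N$ large and then $a$ small. By Markov's inequality, $|\hat u_l-\tilde u_l|1_{\mathcal E_n}\to^P0$. Since $l$ and $M$ were arbitrary, $\hat u-\tilde u=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logit}]
Below, $c$ and $C$ are positive constants depending only on $B$, and $P_n$ denotes the sample average. Let $\mathcal V$ be the set of $2s$-sparse unit vectors. Let $\Theta'$ be the set of $2s$-sparse vectors of norm at most $B$, which contains every segment between points of $\Theta$. There are at most $e^{CD}$ supports. Taking nets on each support, we see that $\mathcal V$ and $\Theta'$ have $2^{-k}$-nets of size at most $e^{CD(k+1)}$. We use Bernstein's inequalities and the net bounds of \cite[\S2.8 and \S4.4]{Vershynin}.

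\emph{Two uniform bounds.} We claim that
\begin{equation}\label{eq:unif}
\sup_{v\in\mathcal V}P_n|x^\top v|^3=O_P(1),\qquad E\sup_{\theta\in\Theta',\,v\in\mathcal V}\big|v^\top(\nabla g_n(\theta)-E\nabla g_n(\theta))\big|\le Cr_n.
\end{equation}
For the first bound, $(P_n|x^\top v|^3)^{1/3}$ is a seminorm in $v$, so it suffices to consider a $\frac12$-net on each support. For fixed $v$, the event $\max_i|x_i^\top v|>n^{1/5}$ has probability at most $2n\exp(-cn^{2/5})$. The variables $\min\{|x_i^\top v|^3,n^{3/5}\}$ have bounded mean and variance. By Bernstein's inequality, their average exceeds its mean by one with probability at most $\exp(-cn^{2/5})$. A union bound succeeds because $D=o(n^{1/3})$.

For the second bound, the functions $(\psi'(x^\top\theta)-y)x^\top v$ at $(\theta,v)$ and $(\theta',v')$ differ by at most $|x^\top(v-v')|+|x^\top(\theta-\theta')|\,|x^\top v'|$. This has subexponential norm at most $C(\|v-v'\|+\|\theta-\theta'\|)$, and the functions themselves have subexponential norm at most $C$. Among $M$ centered sample averages of functions with subexponential norm at most $a$, the largest absolute value has expectation at most $Ca\{\sqrt{\log(2M)/n}+\log(2M)/n\}$. Chaining along the nets therefore bounds the expectation in \eqref{eq:unif} by
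$$C\sum_{k\ge0}2^{-k}\Big\{\sqrt{D(k+1)/n}+D(k+1)/n\Big\}\le Cr_n.$$

\emph{Assumptions (A1)--(A3).} The second bound in \eqref{eq:unif} gives $E\,\Gamma_n\le Cr_n$. The first, together with $|m_\theta-m_{\theta'}|\le|x^\top(\theta-\theta')|$, gives $K_n=O_P(1)$. This is (A2).

By the Paley--Zygmund and Chebyshev inequalities,
\begin{equation}\label{eq:small}
P\big(|x^\top v|\ge\tfrac12,\ |x^\top\theta|\le C\big)\ge c\quad\text{whenever }\|v\|=1,\ \|\theta\|\le B.
\end{equation}
Given $x_1=x$, the variable $\xi_1(\theta,\theta')$ takes two values that differ by $|x^\top(\theta-\theta')|$, with probabilities $\varpi=\psi'(x^\top\theta^*)$ and $1-\varpi$. Thus $E|\xi_1|\ge E[\min\{\varpi,1-\varpi\}|x^\top(\theta-\theta')|]$, and \eqref{eq:small} gives (A1).

Inequality \eqref{eq:small} also shows that $E\nabla^2g_n(\theta)\succeq cI$ for $\|\theta\|\le B$. Since $E\nabla g_n(\theta^*)=0$ and $f_n(\est)\le f_n(\theta^*)$, condition \eqref{eq:pen} yields
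$$\tfrac c2\|\est-\theta^*\|^2\le(\Gamma_n+Br_n)\|\est-\theta^*\|+Br_n^2.$$
This proves (A3) with $\theta_0=\theta^*$.

\emph{Assumption (ii).} Since $|\psi'''|\le1$, we have for all $v$ and $z$
\begin{equation}\label{eq:rem}
|v^\top\nabla R_n(z)|\le P_n\big[|x^\top v|\,|x^\top(z-\ini)|^2\big].
\end{equation}
Take $v=\theta-\est$ and $z$ between $\est$ and $\theta$. Then $z-\ini$ is a sum of two $2s$-sparse vectors whose norms add to at most $t=\|v\|+\|\ini-\est\|$. By the H\"older and Minkowski inequalities and \eqref{eq:unif}, the right side of \eqref{eq:rem} is $O_P(1)\|v\|t^2$, uniformly in $\theta$. Integration gives (ii) with $\eta_n=0$.

\emph{The step length.} For fixed $v\in\mathcal V$, the form $v^\top\nabla^2g_n(\theta^*)v$ is an average of subexponential variables. Bernstein's inequality on a $\frac14$-net of each support shows that it differs from its mean by $o_P(1)$, uniformly on $\mathcal V$. Further,
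$$|v^\top(C_n-\nabla^2g_n(\theta^*))v|\le P_n\big[|x^\top v|^2|x^\top(\ini-\theta^*)|\big]=O_P(r_n)$$
uniformly on $\mathcal V$. So $\inf_{\mathcal V}v^\top C_nv\ge c/2$ with high probability. Since $\nabla q_n=\nabla g_n-\nabla R_n$, the bounds \eqref{eq:unif} and \eqref{eq:rem} give $\sup_{\mathcal V}|v^\top\nabla q_n(\theta^*)|=O_P(r_n)$. Comparing $q_n+h_n$ at $\ose$ and at $\theta^*$, we find that with high probability
$$\tfrac c4\|\ose-\theta^*\|^2\le O_P(r_n)\|\ose-\theta^*\|+Br_n^2.$$
Hence (i) holds with $\delta_n=\tau_n=r_n$.

Finally, the quantity in (iii) is $O(nr_n^3)=O(\sqrt{D^3/n})=o(1)$. Theorem~\ref{thm:main} gives $\|\ose-\est\|=O_P(r_n^2(1+nr_n^2))=O_P(D^2/n)$.
\end{proof}

\end{document}
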